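# The Price of Independence: A Sharp Threshold for Importance Weighting in Covariate-shift Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Independence-driven importance weighting reweights the training data until the features are independent. Weighted least squares (WLS) then assigns coefficient zero to every variable outside the minimal stable variable set, whatever the labeling function. These weights are expensive, which raises the question of whether other weights give the same guarantee more cheaply. We answer it for binary features. We first classify all weighting functions with this guarantee: they split the features into independent chains, Pólya urns, and blocks of size at most four. We then prove a robust converse and derive a sharp threshold for all weighting schemes at once. For $d$ features with diffuse interactions of any order, well-conditioned sample weights with small spurious coefficients exist above the sample size $\exp(\Gamma+o(d))$ and do not exist below it. Here $\Gamma$ is the **mean-field gap**, the smallest relative entropy of a product distribution with respect to the training distribution. Independence weights with suitably chosen marginals attain the threshold. For Ising models, pairwise decorrelation has the same threshold. On sparse graphs in which a positive fraction of vertices have degree at least three, every weighting scheme needs exponentially many samples, at any temperature.

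## 1 Introduction

In covariate-shift generalization, a predictor must perform well on an unknown test distribution that shares its labeling function $f(X)=\mathbb E[Y\mid X]$ with the training distribution. A misspecified linear model fails at this task because it uses irrelevant features as proxies for the nonlinear part of $f$. Stable learning algorithms such as DWR (Kuang et al., 2020) and SRDO (Shen et al., 2020) respond by reweighting the sample toward independence.

Xu et al. (2022) explained why this works. Under independence, WLS has coefficient zero outside the minimal stable variable set, which is the set of features on which $f$ depends. Their finite-sample bound scales with the largest weight, and later work identifies the collapse of the effective sample size as a main practical obstacle (Yu et al., 2023).

Independence, however, is only a sufficient condition. Correlated Gaussian features enjoy the same guarantee with no weights at all. The obstacle could therefore be an artifact of asking for too much.

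**Problem 1.1.** Which weights make WLS ignore the unstable variables for every labeling function? How many samples are needed before such weights exist?

### 1.1 Overview of Results

We call a weighted distribution *valid* if WLS ignores the unstable variables under it for every labeling function. Features are binary throughout.

**Theorem 1.1 (Informal version of Theorems 3.2 and 3.3).** *A weighted distribution is valid if and only if it is a product of Ising chains, Pólya urns, and valid blocks of at most four features. If it is approximately valid and well conditioned, then its precision matrix is close to one with a bounded number of entries in each row.*

So there are exceptions to independence, but they can absorb very little dependence. This leads to the main result.

**Theorem 1.2 (Informal version of Theorems 4.1 and 4.2).** *Let the training distribution $P$ have diffuse interactions, and let $\Gamma(P)$ be the minimum of $\mathrm{KL}(\Pi\|P)$ over product distributions $\Pi$. Fix $\eta>0$.*

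- *If $n\le e^{\Gamma(P)-\eta d}$, then every well-conditioned choice of sample weights leaves spurious coefficients of constant size.*
- *If $n\ge e^{\Gamma(P)+\eta d}$, then independence weights make the spurious coefficients vanish as $d\to\infty$.*

The lower bound assumes nothing about how the weights are computed, and does not assume that they aim at independence. Independence-driven weighting is thus optimal in the exponent among all weighting schemes, and its exponential cost cannot be removed by better weights. Theorem 4.3 gives the same threshold for the DWR objective. Theorem 4.4 treats strong sparse interactions.

### 1.2 Related Works

**Stable learning.** Kuang et al. (2018) studied balancing weights for binary features, and Xu et al. (2022) proved that independence is sufficient. Yu et al. (2023) reduce the variance of the weights by using the labels to decide what to decorrelate. We know of no earlier converse, and of no lower bound covering all weights.

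**Linearity conditions.** Linear conditional means are a classical route to consistency under misspecification (Li and Duan, 1989). Cook and Nachtsheim (1994) proposed reweighting to obtain them. Proposition 3.1 is the coordinatewise form of this idea. The compatibility constraint behind Theorem 3.2 goes back to Besag (1972, 1974).

**Sample size of weighting.** Chatterjee and Diaconis (2018) showed that importance sampling toward a given target needs about $e^{\mathrm{KL}}$ samples. Our upper bound follows their truncation argument. In our lower bound no target is given, and the weights may be fitted to the sample. Austrin and Håstad (2011) showed that $O(d^2)$ uniformly random points support a pairwise independent distribution. Theorem 4.3 treats dependent features.

**Mean-field approximation.** Conditions under which $\Gamma=o(d)$ are given by Basak and Mukherjee (2017) and Jain et al. (2019). We borrow the decomposition of a measure through a Gaussian channel from Eldan (2020) and El Alaoui and Montanari (2022). Our new ingredient is that validity of the weighted distribution makes this decomposition accurate, even when $P$ is far from mean-field.

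## 2 Preliminaries

**Notations.** Let $X\in\{-1,1\}^d$ have training distribution $P$ with full support. Then $X_i$ lies outside the minimal stable variable set exactly when $f$ does not depend on $x_i$. We write
$$\partial_iF=\tfrac12\big(F|_{x_i=1}-F|_{x_i=-1}\big).$$
The norm $\|\cdot\|$ is the Euclidean or operator norm, and $[t]$ denotes coordinatewise clipping to $[-1,1]$. For $p\in[-1,1]^d$, $\Pi_p$ is the product distribution with mean $p$, and $\mathrm{Ent}(p)$ is its entropy.

**Weighted least squares.** A weighted distribution $Q$ is either $wP$ for a positive weighting function $w$, or $\sum_kw_k\delta_{x^{(k)}}$ for a probability vector $w$ on $n$ i.i.d. samples from $P$. Let $m$, $\Sigma$ and $\Theta=\Sigma^{-1}$ be its mean, covariance and precision matrix. The slope of WLS with an intercept is
$$\beta^Q(f)=\mathbb E_Q[r(X)f(X)],\qquad r(x)=\Theta(x-m).$$
For sample weights that do not use the labels, this is the expected fitted slope given the features. We have $r_i=\Theta_{ii}(x_i-u_i)$, where $u_i$ is the best affine predictor of $x_i$ from the other features under $Q$.

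A spurious coefficient directly harms generalization. If $f$ does not depend on $x_i$, then on the uniform test distribution the fitted predictor has squared error at least $\beta_i^Q(f)^2$ above that of the best affine predictor.

Sample weights are **$\Lambda$-regular** if $\Sigma\succeq\Lambda I$ and the effective sample size $1/\sum_kw_k^2$ is at least $d^2$. The first condition is the non-degeneracy assumption of Xu et al. (2022).

**Basic assumption.** Let $H=\log P$, extended multilinearly to $[-1,1]^d$.

**Assumption 2.1 (Diffuse interactions).** We write $P\in\mathcal P(K,\kappa)$ if, for all $x\in\{-1,1\}^d$,
$$\|\nabla H(x)\|\le K\sqrt d,\qquad \|\nabla^2H(x)\|\le K,\qquad \sum_{i,j}\big(\nabla^2H(x)\big)_{ij}^4\le\kappa d.$$

By convexity these bounds extend to $[-1,1]^d$. Small $\kappa$ says that dependence is spread over many weak interactions, which may have any order. Taking $\kappa=\infty$ drops the last condition. For an *Ising model*, $H=\frac12x^\top Jx+h^\top x+\text{const}$ with $J$ symmetric and zero on the diagonal, and $\nabla^2H=J$.

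**Definition 2.1 (Mean-field gap).**
$$\Gamma(P)=\min_p\mathrm{KL}(\Pi_p\|P)=\min_p\{-H(p)-\mathrm{Ent}(p)\}.$$

**Labeling functions.** A finite sample cannot be balanced against all functions, so we fix a class with polynomially many parameters. A *unit* is a function of one of the forms
$$\psi(\langle a,x\rangle)\qquad\text{or}\qquad \mathbb E_g\big\langle a,\nabla H\big(\lambda[A(x,g)]+\lambda'[A'(x,g)]\big)\big\rangle .$$
Here $\psi:\mathbb R\to[-d,d]$ is $d$-Lipschitz, $g\sim N(0,I_d)$, and $\lambda,\lambda'\ge0$ satisfy $\lambda+\lambda'\le1$. The maps $A,A'$ are affine, and all coefficients of $a,A,A'$ lie in $[-d,d]$.

Let $\mathcal F_P$ consist of sums of at most $d^4$ products of at most four units. Its members are bounded by $d^{O(1)}$. Discretizing the parameters and the functions $\psi$ gives a $d^{-3}$-net of size $\exp(d^{O(1)})$ in the supremum norm.

**Definition 2.2 (Bias).** Let $\varepsilon_i$ be the supremum of $|\beta_i^Q(f)|/(1+\|f\|_{L^2(Q)})$ over $f\in\mathcal F_P$ that do not depend on $x_i$. Then
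$$\mathrm{Bias}(Q)=\Big(\frac1d\sum_i\varepsilon_i^2\Big)^{1/2}.$$

If $\Sigma\succeq\Lambda I$, then $\varepsilon_i\le\Lambda^{-1/2}$. A constant lower bound on the bias therefore concerns a constant fraction of the features.

## 3 Valid Weighting Functions

**Definition 3.1.** $Q$ is *valid* if $\beta_i^Q(f)=0$ for every $i$ and every function $f$ that does not depend on $x_i$.

**Proposition 3.1.** *$Q$ is valid if and only if $\mu_i=\mathbb E_Q[X_i\mid X_{-i}]$ is affine for every $i$.*

For binary features this condition can be solved.

**Theorem 3.2.** *A distribution $Q$ with full support is valid if and only if the features split into mutually independent blocks, each of one of the following types.*

1. ***Chain:*** *an Ising model on a path or a cycle, with external fields only at the ends of a path. A single feature counts as a path.*
2. ***Urn:*** *after changing the signs of some features, $\mu_i=a+b\sum_{j\ne i}x_j$ throughout the block. These are the exchangeable Pólya–Eggenberger laws.*
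3. ***Small block:*** *a valid distribution on three or four features.*

The next result needs neither exact validity nor full support.

**Theorem 3.3.** *For all $\Lambda,\eta>0$ there are $\varepsilon>0$, $L$ and $d_0$ with the following property. If $d\ge d_0$, $\Sigma\succeq\Lambda I$ and $\mathrm{Bias}(Q)\le\varepsilon$, then $\|\Theta-S\|_F^2\le\eta d$ for some matrix $S$ with at most $L$ nonzero entries in each row.*

**Remark 3.1.** Validity forces the conditional variances of two weakly coupled features to be nearly proportional, as functions of the remaining features. For Gaussian features this is no restriction, since these variances are constant. For a bit, the conditional variance is $1-\mu_i^2$, which changes with the mean. The proof turns this tension into a bound on the weak couplings.

## 4 The Sample Size Required by Weighting

### 4.1 Population Level Properties

**Theorem 4.1.** *For all $K,\Lambda,\eta>0$ there are $\varepsilon,\kappa>0$ and $d_0$ with the following property. Let $d\ge d_0$ and $P\in\mathcal P(K,\kappa)$. If $Q=wP$ satisfies $\Sigma\succeq\Lambda I$ and $\mathrm{Bias}(Q)\le\varepsilon$, then*
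$$\log\mathbb E_P[w^2]\ \ge\ \mathrm{KL}(Q\|P)\ \ge\ \Gamma(P)-\eta d.$$

The optimal product distribution is exactly valid and has relative entropy $\Gamma(P)$, so the second inequality is sharp.

**Remark 4.1.** Bounded labeling functions suffice here. Indeed $|\mu_i|\le1$, and
$$\varepsilon_i^2\le\Theta_{ii}^2\,\mathbb E_Q(\mu_i-u_i)^2=\Theta_{ii}\,\beta_i^Q(\mu_i).$$

### 4.2 Non-asymptotic Properties

**Theorem 4.2 (Sharp threshold).** *Fix $K,\eta>0$.*

1. *For every $\Lambda>0$ there are $\varepsilon,\kappa>0$ and $d_0$ with the following property. Let $d\ge d_0$, $P\in\mathcal P(K,\kappa)$ and $n\le e^{\Gamma(P)-\eta d}$. With probability at least $1-e^{-d}$, all $\Lambda$-regular sample weights have $\mathrm{Bias}(Q)>\varepsilon$.*
2. *There are $\Lambda,c_0>0$ and $d_0$ with the following property. Let $d\ge d_0$, $P\in\mathcal P(K,\infty)$ and $n\ge e^{\Gamma(P)+\eta d}$. There is a product distribution $\Pi_p$ such that, with probability at least $1-e^{-d}$, truncated importance weights toward $\Pi_p$ are $\Lambda$-regular and satisfy*
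$$\sup_{f\in\mathcal F_P}\|\beta^Q(f)-\beta^{\Pi_p}(f)\|_\infty\le\frac1d,\qquad \max_{i\ne j}|\Sigma_{ij}|\le e^{-c_0d}.$$
*In particular, $\mathrm{Bias}(Q)\le1/d$.*

**Example 4.1.** Let $J_{ij}=b\,g_{ij}/\sqrt d$ for $i<j$, with independent standard Gaussians $g_{ij}$, and let $h=0$ and $0<b<1/2$. With high probability $\|J\|<1$, so the optimal product distribution is uniform. The free energy formula of Aizenman et al. (1987) gives $\Gamma/d\to b^2/4$. Although each individual coupling vanishes as $d$ grows, weighting needs $\exp((b^2/4+o(1))d)$ samples.

DWR minimizes $\sum_{i\ne j}\Sigma_{ij}^2$. For Ising models, this weaker goal is no cheaper than independence, whether or not the interactions are diffuse.

**Theorem 4.3.** *For all $K,\eta>0$ there are $\varepsilon>0$ and $d_0$ with the following property. Let $P$ be an Ising model with $d\ge d_0$ and $\|J\|,\|h\|_\infty\le K$, and let $n\le e^{\Gamma(P)-\eta d}$. With probability at least $1-e^{-d}$, all sample weights with effective sample size at least $d^2$ have $\sum_{i\ne j}\Sigma_{ij}^2>\varepsilon d$.*

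Theorem 4.2(2) is the matching upper bound.

Finally we consider strong sparse interactions. Ising chains need no weights, by Theorem 3.2. A third neighbor already makes the cost exponential, even for sparse labeling functions fixed in advance.

**Theorem 4.4.** *Fix $\Delta$ and $a,K,\alpha,\Lambda>0$. There are $c_0>0$ and $d_0$ with the following property. Let $P$ be an Ising model on a graph with $d\ge d_0$ vertices and maximum degree at most $\Delta$. Suppose that $a\le|J_{ij}|\le K$ on edges, $\|h\|_\infty\le K$, and at least $\alpha d$ vertices have degree at least three.*

*Then there are $N\ge c_0d$ features $i_1,\dots,i_N$ and functions $f_1,\dots,f_N$ bounded by one, where $f_k$ depends on at most $4\Delta$ features and not on $x_{i_k}$, such that the following holds. If $n\le e^{c_0d}$, then with probability at least $1-e^{-d}$ all $\Lambda$-regular sample weights satisfy*
$$\frac1N\sum_{k=1}^N\beta^Q_{i_k}(f_k)\ge c_0 .$$

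## 5 Discussions

**The choice of marginals.** Theorem 4.2 identifies the mean-field marginals as the right target. SRDO instead keeps the training marginals, which can be exponentially worse. In the Curie–Weiss model $J_{ij}=b/d$ with $b>1$ and $h=0$, we have $\Gamma=o(d)$. The training marginals are uniform, and the uniform distribution has relative entropy $\Omega(d)$ with respect to $P$.

**One weighting for all features.** The lower bounds concern a single weighting shared by all coefficients. The inverse propensity weight $1/(2P(x_i\mid x_{-i}))$ removes the spurious coefficient of one feature, and it is bounded when the conditional probabilities are bounded below. Using separate weights for separate features, or adapting the weights to one observed labeling function, is not ruled out.

**Applicable scenarios and limitations.** Some restriction on the feature type is necessary, because Gaussian designs are valid without weights. We treat only binary features. For strong sparse interactions we obtain the order of the exponent but not its constant. In Theorem 4.2(1) the offending labeling function may depend on the weights, whereas in Theorem 4.4 the candidates are fixed beforehand. The weights in Theorem 4.2(2) use knowledge of $P$, and we make no claim about computing them efficiently.

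## A Omitted Proofs

### A.1 Proofs of Proposition 3.1 and Theorem 3.2

If $f$ does not depend on $x_i$, then $\beta_i^Q(f)=\Theta_{ii}\mathbb E_Q[(\mu_i-u_i)f]$. This vanishes for all such $f$ exactly when $\mu_i=u_i$, which proves Proposition 3.1.

Now let $Q$ be valid with full support. Put $x_0=1$ and write $\mu_i=\sum_{k\ne i}b_{ik}x_k$, with $k$ ranging over $\{0,\dots,d\}$. Full support gives $|\mu_i|<1$, hence $|b_{ik}|<1$.

Fix features $i\ne j$, and put $U=\mu_i-b_{ij}x_j$ and $V=\mu_j-b_{ji}x_i$. Since $\partial_i\log Q=\operatorname{artanh}\mu_i$, computing $\tanh(2\partial_i\partial_j\log Q)$ in both orders gives
$$\frac{2b_{ij}}{1+b_{ij}^2-U^2}=\frac{2b_{ji}}{1+b_{ji}^2-V^2}.$$
The denominators are positive, so $b_{ij}$ and $b_{ji}$ vanish together or have the same sign. Join $i$ and $j$ by an edge when they are nonzero. Each $\partial_i\log Q$ depends only on the component of $i$, so the components are independent.

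For an edge $ij$, put $\lambda=b_{ij}/b_{ji}>0$. On the whole cube,
$$1+b_{ij}^2-U^2=\lambda(1+b_{ji}^2-V^2).\tag{1}$$
Comparing the coefficients of $x_kx_l$ gives
$$b_{ik}b_{il}=\lambda\, b_{jk}b_{jl}\qquad\text{for distinct }k,l\in\{0,\dots,d\}\setminus\{i,j\}.\tag{2}$$
Let $\mathcal N_i=\{k:b_{ik}\ne0\}$, which may contain $0$. If $|\mathcal N_i|\ge3$, then (2) shows that $\mathcal N_i\cup\{i\}=\mathcal N_j\cup\{j\}$ for every neighbor $j$. In that case the component is a clique on which $|\mathcal N_i|$ is constant. There are three cases.

*All $|\mathcal N_i|\le2$.* The component is a path or a cycle, and $b_{i0}=0$ whenever $i$ has two neighbors. Every function of one bit is affine, and every odd function of two bits is linear. Applying this to $\operatorname{artanh}\mu_i$ shows that the block is a chain.

*All $|\mathcal N_i|=3$.* The block has three or four features.

*All $|\mathcal N_i|\ge4$.* At least three indices with nonzero coefficients occur in (2). Hence $b_{ik}=\pm\sqrt\lambda\,b_{jk}$, with one sign for all $k\notin\{i,j\}$. Thus $U^2=\lambda V^2$, and (1) becomes
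$$(1-\lambda)(1-b_{ij}b_{ji})=0.$$
So $\lambda=1$ and $b_{ij}=b_{ji}$.

Number the features of the block from $1$, and change signs so that $b_{1k}>0$ for $k\ge2$. For each $j\ge2$ there is a sign $s_j$ with $b_{jk}=s_jb_{1k}$ for $k\notin\{1,j\}$. Symmetry forces all $b_{1k}$ with $k\ge2$ to be equal, and all $s_j$ to equal one sign $s$. Also $b_{j0}=sb_{10}$. If $s=1$, the block is an urn. If $s=-1$, it becomes an urn after changing the sign of $x_1$.

Conversely, all three types have affine conditional means, and so do their products. ∎

### A.2 Approximate Integration by Parts

In Sections A.2–A.4 we consider a sequence of pairs $(P,Q)$ with
$$d\to\infty,\qquad \Sigma\succeq\Lambda I,\qquad \mathrm{Bias}(Q)\to0 .$$
Constants in $O(\cdot)$ depend only on $K$ and $\Lambda$. Terms $o(\cdot)$ are taken along the sequence, with the auxiliary parameters $\tau,\theta$ fixed. Expectations are under $Q$, and
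$$\mathrm{Av}[F_i]=\frac1d\sum_i\mathbb EF_i .$$
We repeatedly use
$$1\le\Theta_{ii}\le\|\Theta\|\le\Lambda^{-1},\qquad \mathbb E[rr^\top]=\Theta,\qquad \mathbb E[r(X-m)^\top]=I,\qquad \mathbb Eu_i^2\le1.$$

Let $c$ be the odd $C^2$ function with $c(t)=t$ on $[0,1]$ and $c(t)=1+\tanh(t-1)$ for $t>1$. Define
$$\nu_i=\Theta_{ii}\big(1-c(u_i)^2\big).$$
This function does not depend on $x_i$, and $|\nu_i|\le3/\Lambda$.

Call a family $(G_i)$ *admissible* if the following two conditions hold, with constants that may depend on $\tau$ and $\theta$.

- $\mathrm{Av}[G_i^2+(\partial_iG_i)^2]$ is bounded.
- Each $G_i$ is a sum of at most a constant times $d^3$ products of at most three units. The parameters of these units, including the size and Lipschitz constant of $\psi$, are at most a constant times $\sqrt d$.

For large $d$, such units remain units after fixing a coordinate or multiplying by a bounded scalar. The second condition is visible from the formula for each family used below.

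**Lemma A.1.** *For admissible families,*
$$\mathrm{Av}[r_iG_i]=\mathrm{Av}[\nu_i\,\partial_iG_i]+o(1),$$
*uniformly over families with the same constants. Moreover,*
$$\mathrm{Av}[(c'(u_i)-1)^2]=o(1),\qquad \frac1d\sum_i|\mathbb E\nu_i-1|=o(1).$$

*Proof.* If $f_i\in\mathcal F_P$ does not depend on $x_i$, then Cauchy–Schwarz gives
$$|\mathrm{Av}[r_if_i]|\le\mathrm{Bias}(Q)\big(1+\mathrm{Av}[f_i^2]^{1/2}\big).\tag{3}$$
Let $s(t)=t-[t]$. For $|x|\le1$,
$$s(t)^2\le(t-x)s(t).\tag{4}$$
Taking $f_i=s(u_i)/\Theta_{ii}$ in (3) yields $\mathrm{Av}[s(u_i)^2]=o(1)$. Both $|c(t)-t|$ and $|c'(t)-1|$ are at most $|s(t)|$. This proves the claim about $c'$. It also shows that $\tilde r_i=\Theta_{ii}(x_i-c(u_i))$ satisfies $\mathrm{Av}[(\tilde r_i-r_i)^2]=o(1)$.

Since $x_i^2=1$, we have $\nu_i=\tilde r_i\,(x_i+c(u_i))$. Therefore
$$\tilde r_iG_i-\nu_i\partial_iG_i=\tilde r_if_i,\qquad f_i=G_i-(x_i+c(u_i))\,\partial_iG_i .$$
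This $f_i$ does not depend on $x_i$, belongs to $\mathcal F_P$ for large $d$, and has bounded $\mathrm{Av}[f_i^2]$. The main identity follows from (3).

For the last claim, take $G_i=x_i\operatorname{sign}(1-\mathbb E\nu_i)$ and use $\mathbb E[r_iX_i]=1$. ∎

### A.3 Proof of Theorem 3.3

Fix $\tau\in(0,1)$. Let $\Theta^\circ$ be the off-diagonal part of $\Theta$, and define
$$A_{ij}=\Theta^\circ_{ij}\mathbf 1\{|\Theta_{ij}|\le\tau\},\qquad a_i=\sum_jA_{ij}^2,\qquad S=\Theta-A .$$
The rows of $\Theta$ have Euclidean norm at most $\Lambda^{-1}$. So $a_i=O(1)$, the matrix $S$ has $O(\tau^{-2})$ nonzero entries per row, and $\|S\|,\|A\|=O(1/\tau)$.

**Lemma A.2.** $d^{-1}\|A\|_F^2\le O(\tau^{1/12})+o(1)$.

*Proof.* Put
$$z_i=\sum_jA_{ij}r_j,\qquad W_i=\sum_jA_{ij}^2\nu_j,\qquad \zeta_i=W_i-a_i\nu_i .$$
Then $\mathbb Ez_i^2\le a_i/\Lambda=O(1)$. If $\varphi',\varphi''=O(1)$, the mean value theorem gives
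$$\partial_k\varphi(u_j)=-\frac{\Theta^\circ_{jk}}{\Theta_{jj}}\varphi'(u_j)+O\big((\Theta^\circ_{jk})^2\big).\tag{5}$$
In particular, $|\partial_k\nu_j|=O(|\Theta^\circ_{jk}|)$. We also use the exact product rule
$$\partial_k(FG)=F\partial_kG+G\partial_kF-2x_k\,\partial_kF\,\partial_kG.\tag{6}$$

*Step 1: weakly coupled features have nearly equal $\nu$.* We compute
$$T=\frac1d\sum_{i,j}A_{ij}\mathbb E[r_ir_j\nu_j]$$
in two ways.

First apply Lemma A.1 in the index $j$, with $G_j=\nu_jz_j$. Since $\partial_jG_j=a_j\nu_j$,
$$T=\mathrm{Av}[a_j\nu_j^2]+o(1).$$

Next apply it in the index $i$, with $G_i=\sum_jA_{ij}r_j\nu_j$. Here $\mathrm{Av}[G_i^2]=O(\|A\|^2)$. By (6) and $\sum_j|A_{ij}|^3=O(\tau)$,
$$\partial_iG_i=W_i+\sum_jA_{ij}r_j\,\partial_i\nu_j+O(\tau),$$
which is bounded in $L^2$. Hence
$$T=\mathrm{Av}[\nu_iW_i]+\mathrm{Av}[r_jV_j]+O(\tau)+o(1),\qquad V_j=\sum_iA_{ij}\nu_i\,\partial_i\nu_j .$$
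We have $V_j=O(1)$ and
$$\partial_jV_j=\sum_iA_{ij}(\partial_j\nu_i)(\partial_i\nu_j)=O(\tau).$$
By Lemma A.1, $\mathrm{Av}[r_jV_j]=O(\tau)+o(1)$.

Subtracting the two expressions for $T$ and using the symmetry of $A$ gives
$$\frac1{2d}\sum_{i,j}A_{ij}^2\,\mathbb E(\nu_i-\nu_j)^2=O(\tau)+o(1).$$
By Cauchy–Schwarz,
$$\mathrm{Av}[\zeta_i^2]=O(\tau)+o(1).\tag{7}$$

*Step 2: an approximate derivation.* Define
$$D_iF=\sum_kA_{ik}\nu_k\,\partial_kF.$$
Call $F$ *tame* if $|F|$ and $\sum_k(\partial_kF)^2$ are $O(1)$ everywhere. The functions $c(u_i)$, $\nu_i$, $W_i$, $\zeta_i$ and their products are tame. For tame $F,G$ we have $D_iF=O(1)$, and (5) and (6) give
$$D_i(FG)=FD_iG+GD_iF+O(\tau),\qquad D_i\varphi(u_i)=-\frac{W_i}{\Theta_{ii}}\varphi'(u_i)+O(\tau).\tag{8}$$

The function $W_i$ averages many different $\nu_j$, so it has a small derivative. Precisely, (5) gives
$$D_iW_i=\sum_{k,j}(A_{ik}\nu_k)\,\Theta^\circ_{kj}\,\big(2A_{ij}^2c(u_j)c'(u_j)\big)+O\Big(\sum_jA_{ij}^2\sum_k|A_{ik}|\Theta_{jk}^2\Big)=O(\tau).\tag{9}$$
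In the bilinear form, the first vector has norm $O(1)$, the matrix has norm $O(1)$, and the second vector has norm $O(\tau)$.

Let $g_i$ be a bounded multiple of a product of at most three of the tame functions above. Apply Lemma A.1 to $G_k=\sum_iA_{ik}g_i$. This family is admissible because $\mathrm{Av}[G_k^2]=O(\|A\|^2)$ and $(\partial_kG_k)^2\le a_k\sum_i(\partial_kg_i)^2$. We obtain
$$|\mathrm{Av}[D_ig_i]|=|\mathrm{Av}[z_ig_i]|+o(1)\le O\big(\mathrm{Av}[g_i^2]^{1/2}\big)+o(1).\tag{10}$$

*Step 3: differentiate (7) twice.* Take $g_i=\zeta_i\,c(u_i)W_i$. By (8) and (9),
$$D_ig_i=-2a_i\,c(u_i)^2c'(u_i)W_i^2+O(|\zeta_i|)+O(\tau).$$
Lemma A.1 lets us replace $c'(u_i)$ by $1$. Then (7) and (10) give
$$\mathrm{Av}[a_ic(u_i)^2W_i^2]=O(\tau^{1/2})+o(1).$$
Now take $g_i=a_ic(u_i)W_i$, for which
$$D_ig_i=-a_ic'(u_i)W_i^2/\Theta_{ii}+O(\tau).$$
A second use of (10) gives $\mathrm{Av}[a_iW_i^2]=O(\tau^{1/4})+o(1)$.

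Finally,
$$\frac1d\sum_i|\mathbb EW_i-a_i|\le \frac1d\sum_ja_j|\mathbb E\nu_j-1|=o(1).$$
Since $\mathbb EW_i^2\ge(\mathbb EW_i)^2$, we conclude that $d^{-1}\sum_ia_i^3\le O(\tau^{1/4})+o(1)$. Hölder's inequality finishes the proof. ∎

For Theorem 3.3, choose $\tau$ so that the first term in Lemma A.2 is below $\eta/2$, and let $L$ bound the number of entries in a row of $S$. If no $\varepsilon$ and $d_0$ worked, there would be a sequence contradicting Lemma A.2. ∎

### A.4 A Likelihood Certificate

We now show that an approximately valid $Q$ favors points that are atypical for $P$, as witnessed by a distribution from a small fixed family.

**Lemma A.3.** *Suppose also that $P\in\mathcal P(K,\kappa)$ with $\kappa\to0$. For each $\theta\in(0,1/4)$ there is a family $\mathcal R$ of at most $\exp(C_\theta d^2\log d)$ distributions, depending only on $d$ and $\theta$, such that*
$$\max_{R\in\mathcal R}\mathbb E_Q\log\frac{R(X)}{P(X)}\ge\Gamma(P)-O(\sqrt\theta)\,d-o(d).$$

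*Proof.* Put $\rho=\sqrt\theta$ and $\delta_0=\theta e^{-1/\theta}$. Since
$$\int_{\delta_0}^{\theta}\operatorname{tr}(\Theta+\delta I)^{-2}\,\mathrm d\delta\le\operatorname{tr}\Sigma\le d,$$
there is $\delta\in[\delta_0,\theta]$ for which $M=(\Theta+\delta I)^{-1}$ satisfies
$$\delta\operatorname{tr}M^2\le\theta d.\tag{11}$$

*Step 1: $M$ has little overlap with the interactions of $P$.* We claim that
$$\sup_{z\in[-1,1]^d}\sum_{i,k}|M_{ik}|\,|\nabla^2H(z)_{ik}|=o(d).\tag{12}$$
Write $M=\varphi(\Theta)$, where $\varphi(t)=1/(\max(t,0)+\delta)$ is $\delta_0^{-2}$-Lipschitz. Let $S=\Theta-A$ be as in Section A.3. Approximate $\varphi$ within $\tau$ on $[-\|S\|,\|S\|]$ by a polynomial $q$, whose degree is bounded in terms of $\tau,\theta,\Lambda$. By Lemma B.1,
$$\|M-q(S)\|_F\le\delta_0^{-2}\|A\|_F+\tau\sqrt d .$$
The matrix $q(S)$ has bounded entries, and a bounded number of them in each row. Apply Hölder's inequality to $q(S)$ and Cauchy–Schwarz to the remainder. The left side of (12) is then at most
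$$C_{\tau,\theta,\Lambda}\,\kappa^{1/4}d+K\sqrt d\,\big(\delta_0^{-2}\|A\|_F+\tau\sqrt d\big).$$
Pass to the limit along the sequence using Lemma A.2, and then let $\tau\to0$. This proves (12).

*Step 2: a Gaussian channel.* Let $g\sim N(0,I)$ be independent of $X\sim Q$. From now on expectations include $g$. Define
$$U=\sqrt\delta(X-m)+g,\qquad \hat X=m+\sqrt\delta MU,\qquad p=(1-\rho)[\hat X].$$
The error is
$$\xi=X-\hat X=M(r-\sqrt\delta g).$$
It is centered and uncorrelated with $U$, so $\mathbb E\|\hat X\|^2\le d$.

For a vector field $\Psi(x,g)$, put $F_k=\langle Me_k,\Psi\rangle$. Then
$$\mathbb E\langle\xi,\Psi\rangle=\sum_k\mathbb E[(r_k-\sqrt\delta g_k)F_k].$$
Suppose that $(\mathbb E_gF_k)$ is admissible and that $F_k$ is $L_k$-Lipschitz in $g_k$. Lemma A.1 and Gaussian integration by parts give
$$|\mathbb E\langle\xi,\Psi\rangle|\le\frac3\Lambda\sum_k\mathbb E|\partial_kF_k|+\sqrt\delta\sum_kL_k+o(d).\tag{13}$$
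In both uses below, $\mathbb E\|\Psi\|^2/d$ is bounded. Together with $\|M\|\le1/\delta_0$ and the stated derivative bounds, this gives admissibility.

*Step 3: the entropy term.* Take $\Psi_i=\psi(\hat X_i)$, where $\psi$ is $L$-Lipschitz and $\psi(0)=0$. Then
$$|\partial_kF_k|\le L\delta\|Me_k\|^2,\qquad L_k\le L\sqrt\delta\|Me_k\|^2.$$
By (11) and (13),
$$|\mathrm{Av}[\xi_i\psi(\hat X_i)]|\le O(L\theta)+o(1).\tag{14}$$
With $\psi=s$, inequality (4) gives $\mathrm{Av}[s(\hat X_i)^2]\le O(\theta)+o(1)$. Hence
$$\mathbb E\|\hat X-p\|^2\le O(\theta)d+o(d).\tag{15}$$

Next,
$$\log\Pi_p(X)+\mathrm{Ent}(p)=\sum_i(X_i-p_i)\operatorname{artanh}p_i\ge\sum_i\xi_i\operatorname{artanh}p_i,$$
because $\hat X_i-p_i$ has the sign of $p_i$. The function $t\mapsto\operatorname{artanh}((1-\rho)[t])$ is $1/\rho$-Lipschitz. So (14) yields
$$\mathbb E\log\Pi_p(X)\ge-\mathbb E\,\mathrm{Ent}(p)-O(\sqrt\theta)d-o(d).\tag{16}$$

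*Step 4: the energy term.* Put $Z_\lambda=\lambda X+(1-\lambda)p$. Then
$$H(X)-H(p)=\int_0^1\big\langle\xi+(\hat X-p),\nabla H(Z_\lambda)\big\rangle\,\mathrm d\lambda .$$
By (15), the term with $\hat X-p$ contributes at most $O(\sqrt\theta)d+o(d)$ in expectation.

For the other term, take $\Psi=\nabla H(Z_\lambda)$. Flipping $x_k$ changes $\lambda X$ only in coordinate $k$, in which $\nabla H$ is affine. It also moves $p$ by at most $2\delta\|Me_k\|$. Making these two changes in turn gives
$$\big|\partial_kF_k-\lambda\langle Me_k,\nabla^2H(Z_\lambda)e_k\rangle\big|\le K\delta\|Me_k\|^2 .$$
Also $L_k\le K\sqrt\delta\|Me_k\|^2$. By (11)–(13), $|\mathbb E\langle\xi,\Psi\rangle|\le O(\theta)d+o(d)$ uniformly in $\lambda$. Thus
$$\mathbb EH(X)\le\mathbb EH(p)+O(\sqrt\theta)d+o(d).$$
Combining this with (16) and Definition 2.1,
$$\mathbb E\log\frac{\Pi_p(X)}{P(X)}\ge\Gamma(P)-O(\sqrt\theta)d-o(d).\tag{17}$$

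*Step 5: removing the observation.* Write $p=p(U)$, where $p(u)=(1-\rho)[m+\sqrt\delta Mu]$. In this map, round the entries of $m$ and $\sqrt\delta M$ to multiples of $d^{-3}$, and call the result $\bar p$. The entries are at most $\delta_0^{-1/2}$ in size, so there are at most $\exp(C_\theta d^2\log d)$ possible maps. Since $\log\Pi_p(x)$ is $1/\rho$-Lipschitz in each $p_i$, rounding changes the left side of (17) by $o(1)$.

Let $\mathcal R$ consist of the distributions $R=\mathbb E_g\Pi_{\bar p(g)}$. For any $x$ and $v$, a Gaussian change of measure and Jensen's inequality give
$$\log R(x)=\log\mathbb E_g\Big[\Pi_{\bar p(g+v)}(x)\,e^{-\langle v,g\rangle-\|v\|^2/2}\Big]\ge\mathbb E_g\log\Pi_{\bar p(g+v)}(x)-\frac{\|v\|^2}2 .$$
Take $v=\sqrt\delta(x-m)$ and average over $Q$. Since $\mathbb E\|v\|^2\le\theta d$, the lemma follows from (17). ∎

### A.5 Proofs of Theorems 4.1, 4.2(1) and 4.3

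Choose $\theta$ small in terms of $K,\Lambda,\eta$. Arguing by contradiction along a sequence, Lemma A.3 provides $\varepsilon,\kappa,d_0$ with the following property. If $d\ge d_0$, $P\in\mathcal P(K,\kappa)$, $\Sigma\succeq\Lambda I$ and $\mathrm{Bias}(Q)\le\varepsilon$, then
$$\mathbb E_Q\log(R/P)\ge\Gamma(P)-\eta d/4\quad\text{for some }R\in\mathcal R.\tag{18}$$

*Proof of Theorem 4.1.* We have
$$\mathrm{KL}(Q\|P)=\mathrm{KL}(Q\|R)+\mathbb E_Q\log(R/P),$$
so (18) applies. Jensen's inequality gives $\log\mathbb E_Pw^2=\log\mathbb E_Qw\ge\mathrm{KL}(Q\|P)$. ∎

The next lemma passes from a small family of statistics to all sample weights.

**Lemma A.4.** *Fix $C,c_1>0$. Let $\mathcal T$ be a fixed family of at most $\exp(Cd^2\log d)$ functions bounded above by $Cd$, and let $|t|\le Cd$. Suppose that $nP(T>t)\le e^{-c_1d}$ for all $T\in\mathcal T$. For large $d$, with probability at least $1-e^{-d}$, all $T\in\mathcal T$ and all weights with $\sum_kw_k^2\le d^{-2}$ satisfy*
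$$\sum_kw_kT(x^{(k)})\le t+2Cd^{3/4}.$$

*Proof.* Put $k_0=\lceil d^{3/2}\rceil$. For a given $T$, the probability that at least $k_0$ samples have $T>t$ is at most $(nP(T>t))^{k_0}\le e^{-c_1d^{5/2}}$. Take a union bound over $\mathcal T$. By Cauchy–Schwarz, fewer than $k_0$ samples carry total weight at most $d^{-1/4}$. ∎

*Proof of Theorem 4.2(1).* Take $\mathcal T=\{\log(R/P):R\in\mathcal R\}$ and $t=\Gamma(P)-\eta d/2$. The gradient bound gives $-\log P\le(\log2+2K)d$, which bounds both $T$ and $\Gamma(P)$. Markov's inequality gives $P(T>t)\le e^{-t}$, so $nP(T>t)\le e^{-\eta d/2}$.

By Lemma A.4, all $\Lambda$-regular weights and all $R\in\mathcal R$ satisfy
$$\mathbb E_Q\log(R/P)\le\Gamma(P)-\eta d/2+O(d^{3/4}).$$
For large $d$ this excludes (18). Hence $\mathrm{Bias}(Q)>\varepsilon$. ∎

*Proof of Theorem 4.3.* Suppose that $\sum_{i\ne j}\Sigma_{ij}^2\le\varepsilon d$. Then
$$\mathbb E_QH=H(m)+\tfrac12\operatorname{tr}(J\Sigma)\le H(m)+\tfrac12K\sqrt\varepsilon\,d .$$
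Let $p$ be $(1-\rho)m$, rounded toward zero to multiples of $1/d$. We have $\Pi_{(1-\rho)m}\ge(1-\rho)^d\,\Pi_m$, and rounding changes the logarithm by at most $1/\rho$. Therefore
$$\mathbb E_Q\log(\Pi_p/P)\ge\Gamma(P)-\tfrac12K\sqrt\varepsilon\,d+d\log(1-\rho)-1/\rho .$$
For small $\rho,\varepsilon$ and large $d$, this is (18) for a family of at most $(2d+1)^d$ distributions. The preceding proof applies. ∎

### A.6 Proof of Theorem 4.2(2)

Let $p^*$ attain $\Gamma(P)$. Put $\rho=\min\{1/2,\eta/(4K)\}$ and $p=(1-\rho)p^*$. Shrinking increases the entropy and changes $H$ by at most $\rho Kd$. Hence
$$\mathrm{KL}(\Pi_p\|P)\le\Gamma(P)+\eta d/4,$$
and the covariance of $\Pi_p$ is at least $\rho I$.

The function $\ell=\log(\Pi_p/P)$ satisfies $\sum_i(\partial_i\ell)^2\le C_{K,\eta}d$. By Lemma B.2,
$$\Pi_p\big(\ell>\Gamma(P)+\eta d/2\big)\le e^{-c_1d}$$
for some $c_1>0$. Take weights proportional to
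$$v=e^{\ell}\,\mathbf 1\{\ell\le\Gamma(P)+\eta d/2\}.$$
Then $v$ and $\mathbb E_Pv^2$ are both at most $ne^{-\eta d/2}$. For any fixed $F$ with $|F|\le1$, Bernstein's inequality gives
$$\Big|\frac1n\sum_kv(x^{(k)})F(x^{(k)})-\mathbb E_{\Pi_p}F\Big|\le e^{-\eta d/8}+e^{-c_1d},$$
except with probability at most $2\exp(-e^{\eta d/4}/4)$.

Apply this to $1$, $x_i$ and $x_ix_j$. After rescaling by $d^{O(1)}$, apply it also to $f$ and $x_if$ for every $f$ in a $d^{-3}$-net of $\mathcal F_P$. There are $\exp(d^{O(1)})$ such functions, so a union bound applies.

After normalizing the weights, $m$ and $\Sigma$ are exponentially close to the mean and covariance of $\Pi_p$. The moments $\mathbb E_Qf$ and $\mathbb E_Q[X_if]$ are within $3d^{-3}$ of their values under $\Pi_p$, uniformly over $\mathcal F_P$. Every weight is at most $2e^{-\eta d/2}$. The claims follow with $\Lambda=\rho/2$. ∎

### A.7 Proof of Theorem 4.4

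Constants in this proof depend only on $\Delta,a,K,\alpha,\Lambda$.

*The labeling functions.* Greedily choose $N\ge\alpha d/(2\Delta^3)$ vertices $i_k$ of degree at least three, at pairwise distance at least four. Let the patch $B_k$ consist of $i_k$ and three of its neighbors. The patches are disjoint, and no edge joins two of them. They are therefore independent given the configuration $\omega$ outside all patches.

Fix a patch with center $i$ and chosen neighbors $j,j',j''$. Let $\pi_k(x_j,x_{j'},x_{j''}\mid\omega)$ be the conditional law of these neighbors. It is at least a constant $\pi_0>0$. The conditional mean of $X_i$ given all other features is
$$\tanh(t+J_{ij}x_j+J_{ij'}x_{j'}),\qquad t=t(x_{j''},\omega).$$
Define
$$D(t)=\sum_{x_j,x_{j'}}x_jx_{j'}\tanh(t+J_{ij}x_j+J_{ij'}x_{j'})=\sum_{x_j}\frac{2x_j\sinh(2J_{ij'})}{\cosh(2t+2J_{ij}x_j)+\cosh(2J_{ij'})}.$$
This vanishes only at $t=0$. For every $\omega$, at least one value of $x_{j''}$ gives $|t|\ge a$. By compactness, $\sum_{x_{j''}}|D(t)|$ is bounded below by a positive constant. Set
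$$f_k=\frac{\pi_0\,x_jx_{j'}\operatorname{sign}D(t)}{\pi_k(x_j,x_{j'},x_{j''}\mid\omega)} .$$
Then $|f_k|\le1$, and $f_k$ depends on at most $4\Delta$ features, excluding $x_{i_k}$. Summing over $x_j$ or $x_{j'}$, and using conditional independence of the patches, gives
$$\mathbb E_P[f_k\mid\omega]=0,\qquad \mathbb E_P[f_kX_l\mid\omega]=0\quad(l\ne i_k).$$
On the other hand,
$$\mathbb E_P[f_kX_{i_k}\mid\omega]=\pi_0\sum_{x_{j''}}|D(t)|\ge c_2>0 .$$

*Concentration.* Fix a vector $m'\in[-1,1]^d$ and a symmetric matrix $\Theta'$ with $\|\Theta'\|\le2/\Lambda$ and diagonal entries at least $1/2$. Put
$$T(x)=\sum_kf_k(x)\,\big(\Theta'(x-m')\big)_{i_k}.$$
Then $|T|=O(d)$ and $\mathbb E_P[T\mid\omega]\ge c_2N/2$.

Let $\phi=\sum_kf_k(x)e_{i_k}$. Changing the patch $B_k$ changes $T$ by at most a constant times
$$1+\big|(\Theta'(x-m'))_{i_k}\big|+\sum_{l\in B_k}|(\Theta'\phi)_l| .$$
The squares of these quantities sum to $O(d)$. Applying Lemma B.2 to $-T$, conditionally on $\omega$, gives
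$$P(T<c_2N/4)\le e^{-c_3d}.$$

*All weights at once.* Let $(m',\Theta')$ range over such pairs with entries in $d^{-3}\mathbb Z$. There are $\exp(O(d^2\log d))$ of them. If $n\le e^{c_3d/2}$, Lemma A.4 applied to the functions $-T$ shows that, with probability at least $1-e^{-d}$,
$$\mathbb E_QT\ge c_2N/4-O(d^{3/4})$$
for all these $T$ and all $\Lambda$-regular weights.

Given the weights, take $(m',\Theta')$ to be the rounding of their own $(m,\Theta)$. Rounding changes $T$ by $O(1)$, so
$$\mathbb E_QT=\sum_k\beta^Q_{i_k}(f_k)+O(1).$$
The theorem follows. ∎

## B Important Lemmas

**Lemma B.1.** *If $B,C$ are symmetric matrices and $\varphi$ is $L$-Lipschitz, then $\|\varphi(B)-\varphi(C)\|_F\le L\|B-C\|_F$.*

*Proof.* Let $(\lambda_i,v_i)$ and $(\lambda'_j,v'_j)$ be orthonormal eigensystems of $B$ and $C$. Then
$$\|\varphi(B)-\varphi(C)\|_F^2=\sum_{i,j}\big(\varphi(\lambda_i)-\varphi(\lambda_j')\big)^2\langle v_i,v_j'\rangle^2.$$
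Compare with the same formula for the identity function. ∎

**Lemma B.2 (Boucheron et al., 2013, Theorem 6.7).** *Let $Z$ be a function of independent random variables, and let $Z_k$ be its infimum over the $k$-th variable. If $\sum_k(Z-Z_k)^2\le v$ almost surely, then for all $t>0$,*
$$\Pr(Z>\mathbb EZ+t)\le e^{-t^2/(2v)}.$$
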